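# On the Best Attainable Accuracy of Gradient Methods with Fixed-Point Iterates under the Polyak–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Polyak–Łojasiewicz inequality, gradient descent in fixed-point arithmetic converges linearly until rounding errors take over. We determine how much further any method can go if it evaluates the objective and its gradient only at fixed-point numbers. For dimension $n$, rounding precision $u$, Lipschitz constant $L$ and Polyak–Łojasiewicz constant $\mu\ll L$, the limit is the error $\frac{9}{32\pi^2}\,nL^2u^2/\mu$. A randomized gradient method comes within a factor $1+\delta$ of this value at a cost that does not grow with $n$. Beating it by a factor $1-\delta$ takes exponentially many evaluations in $n$, even when the minimizer is unique and exactly representable. Unlimited memory and computation therefore improve on the known guarantee for rounded gradient descent by the equivalent of $\log_2(2\pi/3)\approx1.07$ bits. We also find the sharp constant for every bound on the negative curvature of the objective.

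## 1 Introduction

Storing the weights of a model in a fixed-point format saves memory and energy. In return, the loss and its gradient are evaluated only on a grid. The gradient descent method (GD) then behaves well while its updates are large compared with the grid spacing, and may stagnate or oscillate afterwards. Many remedies are available, including stochastic rounding, biased rounding and high-precision copies of the weights. This paper asks how much such remedies can achieve for functions satisfying the Polyak–Łojasiewicz (PL) inequality [2, 3].

**Previous work.** Xia, Massei and Hochstenbach [1] analyze fixed-point GD under the PL inequality, with unbiased stochastic rounding (SR) and a biased variant $\mathrm{SR}_\varepsilon$. Once the updates are smaller than $u$, their linear rates require all nonzero gradient components to exceed $Lu/2$ in modulus. For components of that size, the PL inequality bounds the error by
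$$\mathcal E_0:=\frac{nL^2u^2}{8\mu}.$$
They note that their condition is sufficient but not necessary. In their experiments, $\mathrm{SR}_\varepsilon$ keeps descending when the condition fails, and stochastic rounding finds a representable minimizer exactly.

Error floors for convex problems appear in [4]. Xu, Li, Ma and Cui [5] obtain the floor $nL^2u^2/4$ for the squared gradient norm, for a family of methods that includes SR. Under the PL inequality this again gives $\mathcal E_0$. They show that the gradient floor is tight, but the objective error in their quadratic example is only $nLu^2/8$.

Kim and Park [6] prove that GD with SR can need exponential time to hit a representable minimizer of a quadratic. That obstruction depends on the iteration, since $n+1$ gradients determine the minimizer of a strongly convex quadratic. The PL analysis in [7] shifts the grid at random in every step, so it concerns a different model.

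In exact arithmetic, the order of the rate of GD under the PL inequality is optimal [8], and its worst-case constants are studied in [9, 10]. The paper [10] rests on a two-point form of the PL inequality. Proposition 8 below is an estimate in the same spirit, and we prove it in the form that we need.

**Contributions of the paper.** We prove a lower bound for all methods that evaluate the objective on the grid, and we give a method that matches it, including the constant. To our knowledge, both the lower bound and the improvement of $\mathcal E_0$ are new.

Several tools are borrowed. Hiding a random direction from an algorithm is a standard device [14, 15], and we smooth our example by a sup-convolution as in [13]. One of the two steps of our method is the BinaryConnect update [11]. The use of the Moreau envelope as a potential follows [12].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $z_\pm=\max\{\pm z,0\}$, and $\partial$ for the convex subdifferential, whose calculus rules can be found in [17]. The set of fixed-point numbers is $\mathbb F=u\mathbb Z$. As in [1], overflow is ignored.

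### 1.1 Problem setting

**Problem Assumption.** Let $\ell,\mu\in(0,L]$. The function $f:\mathbb R^n\to\mathbb R$ is differentiable, attains its minimum $f^*$, and satisfies, for all $x,w\in\mathbb R^n$,
$$-\tfrac{\ell}{2}\|w\|^2\le f(x+w)-f(x)-\nabla f(x)^Tw\le\tfrac L2\|w\|^2,\tag{1}$$
$$2\mu\,(f(x)-f^*)\le\|\nabla f(x)\|^2.\tag{2}$$

For $\ell=L$, condition (1) means that $\nabla f$ is $L$-Lipschitz, which is the setting of [1]. We put $\kappa=L/\mu$.

A *grid method* is a possibly randomized algorithm that adaptively queries points $x\in\mathbb F^n$, receives $f(x)$ and $\nabla f(x)$ exactly, and finally returns a point $\widehat x\in\mathbb R^n$. It knows $n,u,L,\ell,\mu$, a starting point in $\mathbb F^n$, and a bound $\Delta$ on the error at that point. Its memory and internal precision are unrestricted.

This class contains GD with any stepsizes and any rounding of the gradient and of the update. It also contains the variants with momentum, error feedback or high-precision copies of the weights.

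### 1.2 Main theoretical contributions

Define
$$\omega:=\arccos\frac{L}{L+\ell}\in\Big(0,\frac\pi3\Big],\qquad \mathcal E:=\Big(\frac{1-\cos\omega}{\omega}\Big)^2\,\frac{nL^2u^2}{8\mu}.$$
For $\ell=L$ we have $\omega=\pi/3$ and
$$\mathcal E=\frac{9}{32\pi^2}\,\frac{nL^2u^2}{\mu}.$$
Below, $c_0$ and $C_0$ are positive constants that depend only on $\ell/L$.

**Theorem 1.** *Let $0<\delta<1$ and $\kappa\ge1000\,(1+L/\ell)/\delta$. For every grid method making at most $K$ queries, there is a function $f$ satisfying the Problem Assumption such that*
$$P\big(f(\widehat x)-f^*\le(1-\delta)\,\mathcal E\big)\le2(K+1)\,e^{-c_0\delta^4n}.$$
*Moreover, $f(0)-f^*\le2\mathcal E$, and $f$ has a unique minimizer, which belongs to $\mathbb F^n$.*

**Theorem 2.** *Let $0<\delta\le1$. Under the Problem Assumption, Algorithm 1 in Section 4 makes at most $\kappa\log(1+\Delta/\mathcal E)+C_0\kappa\delta^{-2}$ queries. With probability at least $0.9$, it returns $\widehat x\in\mathbb F^n$ with*
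$$f(\widehat x)-f^*\le(1+\delta)\,\mathcal E+nLu^2.$$

For fixed $\ell/L$, the term $nLu^2$ is $O(\mathcal E/\kappa)$. Thus, for large $n$ and $\kappa$, the value $\mathcal E$ is the threshold between a cost linear in $\kappa$ and a cost exponential in $n$. Table 1 collects the results for the setting of [1].

**Table 1.** Summary of the results for $\ell=L$, fixed $\delta$ and large $\kappa$.

| Target error, in units of $nL^2u^2/\mu$ | Method | Queries | Reference |
|---|---|---|---|
| $(1+\delta)/8$ | rounded GD | $O(\kappa\log(2+\Delta/\mathcal E))$ | (5); cf. [1, 5] |
| $(1+\delta)\,9/(32\pi^2)$ | Algorithm 1 | $O(\kappa\log(2+\Delta/\mathcal E))$ | Theorem 2 |
| $(1-\delta)\,9/(32\pi^2)$ | any grid method | $e^{\Omega(n)}$ | Theorem 1 |

### 1.3 Outline of the paper

Section 2 recalls the rounding schemes and fixes the units. Section 3 constructs the hard functions and proves Theorem 1. Section 4 presents the matching method and proves Theorem 2. Section 5 compares the results with those for rounded GD, and Section 6 concludes. The lemmas are proved in Appendix A.

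## 2 Number representation and rounding schemes

### 2.1 Review of rounding methods

Let $r:=\sqrt n\,u/2$ be the distance from the center of a grid cell to its corners. Rounding to the nearest (RN) satisfies $\|\mathrm{RN}(y)-y\|\le r$. SR sends each coordinate to one of its two neighbors in $\mathbb F$, with probabilities that preserve the mean. Hence $\sigma=\mathrm{SR}(y)-y$ satisfies
$$\mathrm E[\sigma]=0,\qquad \mathrm E[\|\sigma\|^2]\le r^2.\tag{3}$$

Write $g=\nabla f(x)$. Completing the square in (1) gives
$$f\big(\mathrm{RN}(x-g/L)\big)\le f(x)-\tfrac1{2L}\|g\|^2+\tfrac L2r^2.\tag{4}$$
Since $\mathcal E_0=\kappa Lr^2/2$, inequality (2) shows that $k$ steps $x\leftarrow\mathrm{RN}(x-g/L)$ lead to
$$f(x)-f^*\le e^{-k/\kappa}\Delta+\mathcal E_0.\tag{5}$$

### 2.2 Choice of units

Let $L'=L(1-\cos\omega)$ and $\alpha>0$. Replacing $f(x)$ by $f(\alpha x)/(\alpha^2L')$ divides $L,\ell,\mu$ by $L'$ and $u$ by $\alpha$. Both theorems are invariant under this change. In all proofs we therefore assume
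$$\frac1\ell=\gamma:=\cos\omega,\qquad\frac1L=1-\gamma,\qquad\text{so that}\qquad\mathcal E=\frac{r^2}{2\mu\omega^2}.\tag{6}$$
We remain free to prescribe $r$. We also use the constants
$$R:=\omega+\cot\omega,\qquad d:=R-\frac1{\sin\omega}=\omega-\tan\frac\omega2,\qquad\zeta:=R\sin\omega\cos\omega.$$
For $0<\omega\le\pi/3$ we have $0<d<\frac12$, $R>1$, and $dR\le\frac\omega2(\omega+\frac1\omega)\le\frac32$.

## 3 A lower bound for fixed-point arithmetic

At almost all grid points, our function looks like a rotationally symmetric bowl around the center of one cell. Inside this cell a valley begins, and it leads down in a hidden direction $v$. The difficulty is to keep the gradient large everywhere without wasting curvature. We first construct a convex function $\psi$ whose subgradients $s\in\partial\psi(y)$ stay away from $y$. The vectors $y-s$ will become the gradients of $f$.

Fix a unit vector $v$ and parameters $0<\nu\le10^{-2}$ and $0<\eta\le10^{-4}$. For $y\in\mathbb R^n$, write $z=v^Ty$ and $\rho=\|y-zv\|$.

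### 3.1 Construction of the valley

Consider the following arc of an involute of the unit circle centered at $(R,0)$:
$$\beta(\theta):=(R,0)+(R-\theta)(-\cos\theta,\sin\theta)-(\sin\theta,\cos\theta),\qquad0\le\theta\le\omega.$$
It runs from $(0,-1)$ to $(d,0)$, and $\beta'(\theta)=(R-\theta)(\sin\theta,\cos\theta)$. Let $B$ be the convex hull of this arc and the point $(d,-1)$. Then $B\subseteq[0,d]\times[-1,0]$. Define
$$\psi_1(y):=\max_{\beta\in B}\{\beta_1(\rho-R)+\beta_2z\}+\tfrac{1-\nu}2z_-^2.\tag{7}$$
This function is convex because $\beta_1\ge0$. As $B$ contains $(d,0)$, $(0,-1)$ and $(d,-1)$, we have
$$d(\rho-R)\le\psi_1(y)\le d(\rho-R)_++z_-+\tfrac{1-\nu}2z_-^2,\tag{8}$$
with equality on the right when $z\le0$.

**Lemma 3.** *Let $s\in\partial\psi_1(y)$. If $z\ge0$, then $\|y-s\|\ge1$. If $z<0$, then $\|y-s\|^2\ge(1+\nu z)^2+\rho^2/4$. In particular, $\|y-s\|\ge1-\nu\|y\|$ in both cases.*

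### 3.2 Hiding the valley from the grid

We now make the function radial near the hyperplane $z=0$. Put
$$\mathcal C_v:=\{y:|v^Ty|\le\eta\|y\|\},\qquad N(y):=\max\{q^Ty:\|q\|\le1,\ |q^Tv|\le\eta\}.$$
Then $0\le N(y)\le\min\{\|y\|,\rho+\eta|z|\}$, and $N(y)=\|y\|$ on $\mathcal C_v$. Define
$$\psi_0(y):=d(N(y)-R)+2\eta\|y\|^2,\qquad\psi:=\max\{\psi_0,\psi_1\},\qquad\Phi(y):=\tfrac12\|y\|^2-\psi(y).$$
The function $\psi$ is convex. From (8) and $R>1$ we obtain
$$0\le\psi(y)-\psi_1(y)\le\eta\|y\|+2\eta\|y\|^2\quad\text{for all }y,\tag{9}$$
$$\psi(y)=\psi_0(y)=d(\|y\|-R)+2\eta\|y\|^2\quad\text{if }y\in\mathcal C_v\text{ and }\|y\|\ge R.\tag{10}$$

For every real $t$ we have $t^2/4\ge dt-d^2\ge d(t-R)$. Taking $t=\|y\|$ shows that $\frac12\|y\|^2-\psi_0(y)\ge0$. Taking $t=\rho$ and using (8) then gives
$$\Phi(y)\ge\min\{0,\ \tfrac14\rho^2-z_-+\tfrac\nu2z_-^2\}\ge-\frac1{2\nu}.\tag{11}$$

The next lemma shows that the passage from $\psi_1$ to $\psi$ costs little.

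**Lemma 4.** *Let $\lambda=32(\nu+\sqrt\eta)$. For all $y$ and all $s\in\partial\psi(y)$,*
$$\|y-s\|^2\ge(1-\lambda)\,(1+2\nu\,\Phi(y)).$$

The hard function is
$$f_v(x):=\max_y\Big\{\Phi(y)-\frac1{2\gamma}\|y-x\|^2\Big\}.\tag{12}$$

**Proposition 5.** *In the units (6), the function $f_v$ has the following properties.*

1. *It satisfies (1).*
2. *Its unique minimizer is $-v/\nu$, and $f_v^*=-1/(2\nu)$.*
3. *It satisfies the PL inequality with constant $(1-\lambda)\nu$.*
4. *We have $f_v\ge-1$ on $\mathcal C_v$, and $f_v(x)\le\frac32+\frac L2\|x\|^2$ for all $x$.*
5. *If $x\in\mathcal C_v$ and $\|x\|\ge\omega+4\eta R$, then $f_v(x)$ and $\nabla f_v(x)$ are given by expressions that do not involve $v$.*

*Proof.* Since $\gamma<1$, the function maximized in (12) is strongly concave. A point $y$ is its maximizer exactly when
$$x=y-\gamma g,\qquad\text{where }g=y-s\text{ for some }s\in\partial\psi(y).\tag{13}$$
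In that case $f_v(x)=\Phi(y)-\frac\gamma2\|g\|^2$. Choosing $y=x$ in (12) also shows that $f_v\ge\Phi$. We will use the identity
$$\max_q\Big\{\tfrac12\|q\|^2-\tfrac1{2\gamma}\|q-w\|^2\Big\}=\frac{\|w\|^2}{2(1-\gamma)}=\tfrac L2\|w\|^2.\tag{14}$$

(1) Let $y$ and $g$ be as in (13). Using the same $y$ in the definition of $f_v(x+w)$ gives
$$f_v(x+w)\ge f_v(x)+g^Tw-\tfrac\ell2\|w\|^2.$$
Convexity of $\psi$ gives $\Phi(y+q)\le\Phi(y)+g^Tq+\frac12\|q\|^2$. Inserting this in (12) and applying (14) yields
$$f_v(x+w)\le f_v(x)+g^Tw+\tfrac L2\|w\|^2.$$
Hence $\nabla f_v(x)=g$, and (1) holds.

(2) By (11), $f_v(x)\ge\Phi(x)>-1/(2\nu)$ unless $x=-v/\nu$. At $y=-v/\nu$, equality in (8) gives $\Phi(y)=-1/(2\nu)$ and $\psi=\psi_1$ near $y$, with $\nabla\psi_1(y)=y$. So (13) holds with $g=0$, and $f_v(y)=-1/(2\nu)$.

(3) In (13) we have $\Phi(y)\ge f_v(x)$. Lemma 4 therefore gives $\|g\|^2\ge2\nu(1-\lambda)(f_v(x)-f_v^*)$.

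(4) On $\mathcal C_v$ we have $z_-\le\rho$, so (11) gives $f_v\ge\Phi\ge-1$. The upper bound follows from $\psi\ge\psi_0\ge-dR\ge-\frac32$ and (14).

(5) Put $q=x/\|x\|$ and $y=tq$ with $t\ge R$. By (10), the vector $s=(d+4\eta t)q\in\partial\psi_0(y)$ is also a subgradient of $\psi$. For this choice,
$$g=\big((1-4\eta)t-d\big)q,\qquad y-\gamma g=\big((1-\gamma+4\eta\gamma)t+\gamma d\big)q.$$
The last coefficient increases to infinity with $t$. At $t=R$ it equals $\omega+4\eta\gamma R$, because $\gamma(R-d)=\cot\omega$. Thus (13) holds for some $t\ge R$ that depends only on $\|x\|$. By (10), neither $g$ nor $\Phi(y)-\frac\gamma2\|g\|^2$ involves $v$. ∎

### 3.3 Proof of the lower bound

*Proof of Theorem 1.* In the units (6), the hypothesis on $\kappa$ reads $\mu\le\delta/1000$. Set $\eta=10^{-6}\delta^2\omega/R$, and scale so that $r=\omega+4\eta R$. Then $r\le1.01\,\omega<1.1$ and
$$\frac1{2\mu}\le\mathcal E\le\frac{1+\delta/10}{2\mu}.$$
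Let $m$ be the largest odd integer with $mr\le(1-\delta/4)/\mu$, and set $\nu=1/(mr)$. Then
$$\frac{1-\delta/3}{\mu}\le\frac1\nu\le\frac{1-\delta/4}{\mu}.$$
Hence $\nu\le0.0015\,\delta$ and $\lambda\le0.08\,\delta$, so that $(1-\lambda)\nu\ge\mu$.

Let $o=\frac u2(1,\dots,1)^T$. Draw $\xi$ uniformly from $\{-1,1\}^n$, and put $v=\xi/\sqrt n$ and $f(x)=f_v(x-o)$. By Proposition 5, $f$ satisfies the Problem Assumption. Its minimizer $o-mrv$ has coordinates $u(1-m\xi_i)/2$, which belong to $\mathbb F$ because $m$ is odd. Since $1/L=1-\cos\omega\ge\omega^2/3$, we have $\frac L2r^2\le2$, and so $f(0)-f^*\le\frac72+\frac1{2\nu}\le2\mathcal E$.

Every $x\in\mathbb F^n$ satisfies $\|x-o\|\ge r$. Fix the random choices of the method, and answer all its queries by the expressions in Proposition 5(5). This produces at most $K$ queries and one output, none of which depends on $v$. For fixed $w\ne0$, Hoeffding's inequality [16] gives
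$$P\big(|v^Tw|\ge\eta\|w\|\big)\le2e^{-\eta^2n/2}.$$
So all these points lie in $o+\mathcal C_v$, except with probability at most $2(K+1)e^{-\eta^2n/2}$.

When they do, the answers were the true ones, and the run on $f$ has the same output $\widehat x$. Proposition 5(4) then yields
$$f(\widehat x)-f^*\ge\frac1{2\nu}-1\ge\frac{1-\delta/2}{2\mu}>(1-\delta)\,\mathcal E.$$
Averaging over the random choices of the method, we find a vector $\xi$ for which the claim holds, with $c_0=\frac12(10^{-6}\omega/R)^2$. ∎

We have not optimized $c_0$ or the power of $\delta$. In the interior of $\mathcal C_v$, the expressions of Proposition 5(5) hold in a neighborhood of each point with $\|x\|\ge r$. The theorem therefore remains true if a query also returns all higher derivatives that exist.

## 4 Convergence analysis of an optimal method

### 4.1 The updating rule

Put $b:=\sqrt{2\mu(1+\delta)\mathcal E}$ and $\tau:=\delta(1-\zeta)/4$. Define
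$$D(a):=\begin{cases}b\arcsin(b/a)+\sqrt{a^2-b^2},&a\ge b,\\ \pi b/2,&0\le a<b.\end{cases}$$

**Lemma 6.** *We have $0<\zeta<1$. For all $a\ge0$,*
$$a^2\le D(a)^2\le a^2+\tfrac{\pi^2}4b^2,\qquad D(a)^2\ge R\,\omega\,b^2+\zeta a^2.$$

The method mixes many short steps, applied to an auxiliary vector, with occasional long steps taken from its rounded value. The long steps use the stepsize
$$t(a):=\Big(\frac1L+\frac1\ell\Big)\frac{D(a)}a-\frac1\ell\quad(a>0),\qquad t(0):=0.$$

**Algorithm 1.**

1. From the starting point, perform $\lceil\kappa\log(1+\Delta/\mathcal E)\rceil$ steps $x\leftarrow\mathrm{RN}(x-\nabla f(x)/L)$. Call the result $y^{(0)}$.
2. Let $J=\lceil150(1+L/\ell)\kappa/(\tau\delta)\rceil$. For $k=0,\dots,J-1$, draw $x^{(k)}=\mathrm{SR}(y^{(k)})$ and query $g^{(k)}=\nabla f(x^{(k)})$. Using an independent coin, set
$$y^{(k+1)}=\begin{cases}y^{(k)}-(\tau/\ell)\,g^{(k)}&\text{with probability }1/(1+\tau)\quad\text{(short step)},\\ x^{(k)}-t(\|g^{(k)}\|)\,g^{(k)}&\text{with probability }\tau/(1+\tau)\quad\text{(long step)}.\end{cases}$$
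3. Query the points $\mathrm{RN}(x^{(k)}-g^{(k)}/L)$ for $0\le k<J$, and return the best one.

Neither type of step is guaranteed to descend. We will see that the unknown term that can spoil one of them benefits the other, and that the chosen probabilities make it cancel.

### 4.2 Descent along a long step

We use the units (6) and assume $f^*=0$. Progress is measured by the Moreau envelope
$$F(y):=\min_x\Big\{f(x)+\frac1{2\gamma}\|x-y\|^2\Big\},\qquad0\le F\le f.$$

**Lemma 7.** *The function $F$ is continuous, and every $y$ has a representation $y=p+\gamma h$ with $h=\nabla f(p)$. Every such representation satisfies*
$$F(y)=f(p)+\tfrac\gamma2\|h\|^2\le\big(\tfrac1{2\mu}+\tfrac\gamma2\big)\|h\|^2,\tag{15}$$
$$F(y+w)\le F(y)+h^Tw+\tfrac12\|w\|^2\quad\text{for all }w.\tag{16}$$
*If $Q$ is differentiable and $y$ maximizes $F-Q$, then $y$ has such a representation with $h=\nabla Q(y)$.*

We call a point $x$ *high* if
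$$f(x)-\tfrac1{2L}\|\nabla f(x)\|^2\ge\frac{b^2}{2\mu}+2b^2.$$
Let $g=\nabla f(x)$ and $a=\|g\|$. Starting from $x+\gamma g$, inequality (16) alone guarantees a decrease of $\frac12a^2$. At high points, the PL inequality improves this to $\frac12D(a)^2$.

**Proposition 8.** *If $x$ is high, then $a>b$ and*
$$F\big(x-t(a)\,g\big)\le F(x+\gamma g)-\tfrac12D(a)^2.$$

*Proof.* Inequality (2) gives $a>b$. Put $y_0=x+\gamma g$. By (15) and Lemma 6,
$$F(y_0)-\tfrac12D(a)^2\ge f(x)-\tfrac1{2L}a^2-\tfrac{\pi^2}8b^2\ge\big(\tfrac1{2\mu}+\tfrac\gamma2\big)b^2.\tag{17}$$
Let $q=-g/a$, $\theta_0=\arcsin(b/a)$ and $S=D(a)/b=\theta_0+\cot\theta_0$. Define
$$G(w):=b^{-2}\big(F(y_0+bw)-F(y_0)\big).$$
Since $x-t(a)g=y_0+bSq$, we have to show that $G(Sq)\le-S^2/2$.

*A family of paraboloids.* For $0<\theta\le\theta_0$, write $c=S-\theta$. As $\theta+\cot\theta$ is decreasing, we have $0<c\le\cot\theta$. Define
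$$\begin{aligned}Q_\theta(w)&:=\frac{\cot\theta}{2c}\|w\|^2-\frac{q^Tw}{\sin\theta}+\frac c2(\cot\theta-c)\\&=\frac{\cot\theta}{2c}\Big\|w-\frac{c}{\cos\theta}\,q\Big\|^2-\frac{c^2+c\tan\theta}2.\end{aligned}$$
Inequality (16) at $y_0$ says that $G\le Q_{\theta_0}$. Moreover, $Q_\theta\ge-S^2/2$. Indeed, $c\tan\theta\le2c\theta$ if $\theta\le1$, and $c\tan\theta\le1\le\theta^2$ otherwise.

These paraboloids satisfy
$$-\partial_\theta Q_\theta=\frac c2\big(\|\nabla Q_\theta\|^2-1\big)+\frac1c\big(Q_\theta-w^T\nabla Q_\theta+\tfrac12\|w\|^2\big),\tag{18}$$
because both sides equal
$$\frac{c-\sin\theta\cos\theta}{2c^2\sin^2\theta}\|w\|^2-\frac{\cos\theta}{\sin^2\theta}\,q^Tw+\frac{c\cot^2\theta+\cot\theta-c}2.$$
The coefficient of $\|w\|^2$ is positive, since $c-\sin\theta\cos\theta$ decreases in $\theta$ and equals $\cos^3\theta_0/\sin\theta_0$ at $\theta_0$.

*The paraboloids stay above $G$.* Fix $\theta_1\in(0,\theta_0)$, and consider
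$$H(\theta,w):=c^{-2}\big(G(w)-Q_\theta(w)\big)\quad\text{on }[\theta_1,\theta_0]\times\mathbb R^n.$$
For large $\|w\|$, we have $\partial_\theta Q_\theta(w)\le0$ on all of $[\theta_1,\theta_0]$, and hence $H\le0$. Suppose that $H$ is positive somewhere. Then it attains a positive maximum at a point $(\theta,w)$ with $\theta<\theta_0$, and $\partial_\theta H\le0$ there.

Let $M=G(w)-Q_\theta(w)>0$ and $y=y_0+bw$. By Lemma 7, relations (15) and (16) hold at $y$ with $h=b\nabla Q_\theta(w)$. Since $G(w)>-S^2/2$, inequalities (17) and (15) give $\|\nabla Q_\theta(w)\|\ge1$. Applying (16) from $y$ to $y_0$ gives
$$Q_\theta(w)-w^T\nabla Q_\theta(w)+\tfrac12\|w\|^2\ge-M.$$
By (18), $-\partial_\theta Q_\theta(w)\ge-M/c$. Therefore
$$\partial_\theta H=2c^{-3}M-c^{-2}\partial_\theta Q_\theta(w)\ge c^{-3}M>0,$$
which is a contradiction.

Thus $G\le Q_\theta$ for all $\theta\in(0,\theta_0]$. Evaluating at $w=cq/\cos\theta$ and letting $\theta\to0$ gives $G(Sq)\le-S^2/2$. ∎

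### 4.3 Proof of the upper bound

*Proof of Theorem 2.* The number of queries is as stated, since $J=O(\kappa\delta^{-2})$. By (5) and $\mathcal E\le\mathcal E_0$,
$$Z_0:=F(y^{(0)})\le2\mathcal E_0=\kappa Lr^2.$$
From (6) and $1/L\le\omega^2/2$ we get
$$b^2=(1+\delta)\,r^2/\omega^2\le Lr^2.\tag{19}$$

Consider iteration $k$, and drop the superscripts on $x,y,g$. Put $a=\|g\|$, $\sigma=x-y$ and
$$Z_{k+1}:=\begin{cases}F(y-\tau\gamma g)&\text{after a short step},\\ F(x+\gamma g)-\frac12D(a)^2&\text{after a long step}.\end{cases}$$
If $x$ is high, then $F(y^{(k+1)})\le Z_{k+1}$ by Proposition 8. The first inequality in (17) holds for every $x$, and (1) gives $f(x)\ge a^2/(2L)$. So we always have $Z_{k+1}\ge-2Lr^2$.

Choose $h$ for $y$ as in Lemma 7, before $x$ is drawn. By (16),
$$Z_{k+1}-F(y)\le\begin{cases}-\tau\gamma\,h^Tg+\frac12\tau^2a^2&\text{(short step)},\\ h^T\sigma+\gamma\,h^Tg+\frac12\|\sigma+\gamma g\|^2-\frac12D(a)^2&\text{(long step)}.\end{cases}$$
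Let $\mathrm E_k$ denote the expectation given the preceding iterations. The terms $h^Tg$ cancel when we average over the coin, and $\mathrm E_k[h^T\sigma]=0$. Hence
$$\mathrm E_k[Z_{k+1}]-F(y)\le\frac{\tau}{2(1+\tau)}\,\mathrm E_k\big[\tau a^2+\|\sigma+\gamma g\|^2-D(a)^2\big].\tag{20}$$
The Cauchy–Schwarz inequality gives
$$\|\sigma+\gamma g\|^2\le(\omega+\cot\omega)\Big(\frac{\|\sigma\|^2}\omega+\frac{\gamma^2a^2}{\cot\omega}\Big)=\frac R\omega\|\sigma\|^2+\zeta a^2.\tag{21}$$
We combine the two lower bounds in Lemma 6 with weights $\delta/4$ and $1-\delta/4$. With (19), this gives
$$D(a)^2\ge\big(1-\tfrac\delta4\big)R\,\omega\,b^2+(\zeta+\tau)a^2\ge\big(1+\tfrac\delta2\big)\frac R\omega r^2+(\zeta+\tau)a^2.$$
Substituting both estimates into (20), and using (3), $R\ge\omega$ and $\tau\le\frac14$, we obtain
$$\mathrm E_k[Z_{k+1}]\le F(y^{(k)})-\Gamma,\qquad\Gamma:=\tau\delta r^2/5.\tag{22}$$

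Let $T$ be the first index $k<J$ for which $x^{(k)}$ is not high, and let $T=J$ if there is none. The event $\{T\ge k\}$ is determined before iteration $k$, and on this event $F(y^{(k)})\le Z_k$. Summing (22) gives
$$-2Lr^2\le\mathrm E\big[Z_{\min\{J,T+1\}}\big]\le\kappa Lr^2-\Gamma\sum_{k=0}^{J-1}P(T\ge k).$$
In our units, $L$ equals the ratio $1+L/\ell$. Therefore
$$P(T=J)\le\frac{3\kappa Lr^2}{\Gamma J}\le0.1.$$
If $T<J$, then (4), applied at $x^{(T)}$, and (19) give
$$f(\widehat x)\le\frac{b^2}{2\mu}+2b^2+\frac L2r^2\le(1+\delta)\,\mathcal E+\frac52Lr^2\le(1+\delta)\,\mathcal E+nLu^2.\qquad∎$$

The auxiliary vector need not be stored exactly. Suppose that it is rounded by SR to precision $u'$ after each update. By (16), this raises the expected value of $F$ by at most $nu'^2/8$, which is at most $\Gamma/2$ when $u'^2\le\tau\delta u^2/5$. After doubling $J$, it therefore suffices to keep $\log_2(1/\delta)+O(1)$ extra bits per coordinate, for fixed $\ell/L$.

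## 5 Comparison with rounded gradient descent

For $\ell=L$ we have $\mathcal E=(3/(2\pi))^2\mathcal E_0\approx0.228\,\mathcal E_0$. In the error bound, the critical gradient size $Lu/2$ of [1] can thus be replaced by $3Lu/(4\pi)$, and by no smaller multiple of $Lu$ at subexponential cost. Dividing $u$ by $2\pi/3<4$ has the same effect on (5). Consequently, for large $n$ and $\kappa$, plain GD with RN and two extra fractional bits has a better worst-case error than every subexponential grid method in the original format.

Theorem 1 also limits two phenomena observed in [1]. A rounding bias may speed up GD, but no choice of $\varepsilon$ and of the stepsizes takes the worst-case error below $(1-\delta)\mathcal E$ in subexponential time. Nor does it help that the minimizer is representable. In contrast to the quadratic examples of [6], the obstruction applies to every grid method, and the remaining error grows linearly with $\kappa$.

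This growth is tied to negative curvature. As $\ell/L\to0$, we have $\omega^2\sim2\ell/L$, and hence
$$\mathcal E\sim\frac{nL\ell u^2}{16\mu}.$$

Finally, the example shows why the two bounds meet. Let $\eta\to0$, and place $y^{(k)}$ at the center of the cell. Rounding moves it by $\|\sigma\|=\omega$. At a corner where the valley is hidden, the gradient points along $\sigma$ and has norm $1/\sin\omega$. For $b=1$, these values give equality in (21) and in the last bound of Lemma 6. The long step then returns exactly to the center.

## 6 Conclusion

We have determined the best accuracy that can be reached at subexponential cost under the PL inequality when the objective is evaluated on a fixed-point grid. For an $L$-Lipschitz gradient and large $n$ and $\kappa$, it is $\frac9{32\pi^2}nL^2u^2/\mu$. A mixture of short and long gradient steps with unbiased stochastic rounding attains this value.

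The method uses exact gradients at grid points and a few extra bits for an auxiliary vector. We leave open whether rounded GD without such a vector attains the same constant, and how the constant changes when the gradient evaluations carry errors of order $Lu$.

## Appendix A. Proofs of lemmas

**Proof of Lemma 3.** The subgradients of (7) have the form
$$s=\beta_1q+\big(\beta_2-(1-\nu)z_-\big)v,\tag{23}$$
where $\beta$ attains the maximum in (7), $q\perp v$, $\|q\|\le1$, and $q=(y-zv)/\rho$ if $\rho>0$.

Let $z<0$. Then $\beta_2=-1$, so $v^T(y-s)=1+\nu z$. Moreover, $\beta_1=0$ if $\rho<R$, and $\beta_1\le d\le\rho/2$ otherwise. The component of $y-s$ orthogonal to $v$ therefore has norm at least $\rho/2$.

Let $z\ge0$, and put $w=(\rho,z)-\beta$. It suffices to show that $\|w\|\ge1$, and that $w_2\ge1$ when $\rho=0$. If $\rho\ge R$, then $w_1\ge R-d=1/\sin\omega>1$.

Otherwise, write $(\rho-R,z)=t(-\cos\varphi,\sin\varphi)$ with $t>0$ and $0\le\varphi<\pi/2$. Along the arc, the expression maximized in (7) has derivative $t(R-\theta)\sin(\varphi-\theta)$. Its value at $(d,-1)$ is smaller than its value at $\beta(0)$. So the unique maximizer is $\beta(\min\{\varphi,\omega\})$.

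- If $\varphi\le\omega$, then $w=(t-R+\varphi)(-\cos\varphi,\sin\varphi)+(\sin\varphi,\cos\varphi)$, so $\|w\|\ge1$. When $\rho=0$ we have $t\ge R$, and hence $w_2\ge\varphi\sin\varphi+\cos\varphi\ge1$.
- If $\varphi>\omega$, then $w=t(-\cos\varphi,\sin\varphi)+(1/\sin\omega,0)$. Its inner product with $(\sin\varphi,\cos\varphi)$ is $\sin\varphi/\sin\omega\ge1$. When $\rho=0$ we have $w_2=R\tan\varphi\ge R\tan\omega>1$. ∎

**Proof of Lemma 4.** By (11) and $\psi\ge-\frac32$,
$$0\le1+2\nu\Phi(y)\le1+\nu(\|y\|^2+3).\tag{24}$$

*Case I: $z<0$ and $\psi_0(y)<\psi_1(y)$.* Here $s\in\partial\psi_1(y)$. Equality in (8) and Lemma 3 give
$$1+2\nu\Phi(y)\le(1+\nu z)^2+\nu\rho^2\le\|y-s\|^2.$$

*Case II: $\|y\|\le4$.* The point $y$ minimizes $\psi(\cdot)+\frac12\|\cdot-y-s\|^2$. Let $y'$ minimize the same expression with $\psi_1$ in place of $\psi$. Then $s'=y+s-y'\in\partial\psi_1(y')$. Put $t=\|y-y'\|$. Both minimized functions are $1$-strongly convex. Adding the two resulting inequalities and using (9), we get
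$$t^2\le(\psi-\psi_1)(y')-(\psi-\psi_1)(y)\le\tfrac94\eta\,(4+t)^2.$$
Hence $t\le8\sqrt\eta\le1$. Since $y-s=y'-s'+2(y-y')$, Lemma 3 gives $\|y-s\|\ge1-5\nu-16\sqrt\eta$. Therefore
$$\|y-s\|^2\ge1-10\nu-32\sqrt\eta\ge(1-\lambda)(1+19\nu),$$
and (24) gives the claim.

*Case III: $\|y\|>4$, and Case I does not apply.* By (24), it suffices to show that $\|y-s\|\ge\|y\|/2$. The vector $s$ is a convex combination of a vector of the form (23) and a vector $dq'+4\eta y$ with $\|q'\|\le1$.

If $z\ge0$, this gives $\|s\|\le\sqrt{1+d^2}+4\eta\|y\|\le\|y\|/2$.

If $z<0$, then $\psi_1(y)\le\psi_0(y)$. By equality in (8) and $N(y)\le\rho+\eta|z|$, this forces $\frac{1-\nu}2z^2\le2\eta\|y\|^2$. Hence $\rho\ge0.9\|y\|$. The component of $y-s$ orthogonal to $v$ then has norm at least $(1-4\eta)\rho-d\ge\|y\|/2$. ∎

**Proof of Lemma 6.** For $a\ge b$, write $a=b/\sin\theta$ with $0<\theta\le\pi/2$. Then $D=b(\theta+\cot\theta)$, and $D-a=b(\theta-\tan\frac\theta2)>0$. Differentiation gives
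$$\frac{\mathrm d(D^2)}{\mathrm d(a^2)}=\theta\sin\theta\cos\theta+\cos^2\theta.$$
The right-hand side has derivative $\theta\cos2\theta-\frac12\sin2\theta<0$. It thus decreases from $1$ to $0$ on $[0,\pi/2]$, and it equals $\zeta$ at $\theta=\omega$. In particular, $0<\zeta<1$.

It follows that $D^2-a^2$ decreases in $a$, which gives the upper bound. It also follows that $D^2$ is a convex function of $a^2$. Its tangent line at $\theta=\omega$ is $R\omega b^2+\zeta a^2$, which gives the last bound. For $a<b$, the upper bound is immediate, and the lower bounds follow from those at $a=b$. ∎

**Proof of Lemma 7.** By (1) and $\ell=1/\gamma$, the function minimized in the definition of $F$ is convex. It is also coercive. So its minimizers exist, and they are exactly the solutions $p$ of $y=p+\gamma\nabla f(p)$. Together with (2), this proves (15).

Testing the definition of $F(y+w)$ with $x=p+(1-\gamma)w$, and using (1), gives
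$$F(y+w)\le f(p)+(1-\gamma)h^Tw+\tfrac{1-\gamma}2\|w\|^2+\tfrac\gamma2\|h+w\|^2.$$
This is (16).

Finally, the convex function $\phi=\gamma f+\frac12\|\cdot\|^2$ has the finite conjugate $\phi^*=\frac12\|\cdot\|^2-\gamma F$. Hence $F$ is continuous. If $y$ maximizes $F-Q$, then it minimizes $\phi^*-\frac12\|\cdot\|^2+\gamma Q$, so $p=y-\gamma\nabla Q(y)$ belongs to $\partial\phi^*(y)$. Equivalently, $y=\nabla\phi(p)=p+\gamma\nabla f(p)$, and so $\nabla f(p)=\nabla Q(y)$. ∎

## References

[1] L. Xia, S. Massei, M. E. Hochstenbach. On the convergence of the gradient descent method with stochastic fixed-point rounding errors under the Polyak–Łojasiewicz inequality. arXiv:2301.09511 (2023).

[2] B. T. Polyak. Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. 3, 864–878 (1963).

[3] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. ECML PKDD (2016).

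[4] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. arXiv:1706.02379 (2017).

[5] S.-A. Xu, H. Li, J. Ma, Y. Cui. Beyond shadow weights: quantization-aware training as quantized-endpoint descent. arXiv:2609.21834 (2026).

[6] N. Kim, S. Park. On gradient descent with stochastic rounding on fixed-point grids for quadratic objectives. arXiv:2612.06845 (2026).

[7] I. Markov, A. Vladu, Q. Guo, D. Alistarh. Quantized distributed training of large models with convergence guarantees. arXiv:2302.02390 (2023).

[8] P. Yue, C. Fang, Z. Lin. On the lower bound of minimizing Polyak–Łojasiewicz functions. arXiv:2212.13551 (2022).

[9] H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. Conditions for linear convergence of the gradient method for non-convex optimization. arXiv:2204.00647 (2022).

[10] Exact worst-case rates for (proximal) gradient descent under a Polyak–Łojasiewicz inequality. arXiv:2612.26582 (2026).

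[11] M. Courbariaux, Y. Bengio, J.-P. David. BinaryConnect: training deep neural networks with binary weights during propagations. NeurIPS (2015).

[12] D. Davis, D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. SIAM J. Optim. 29, 207–239 (2019).

[13] J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. Israel J. Math. 55, 257–266 (1986).

[14] A. S. Nemirovski, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley (1983).

[15] C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. NeurIPS (2018).

[16] W. Hoeffding. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30 (1963).

[17] J.-B. Hiriart-Urruty, C. Lemaréchal. Fundamentals of Convex Analysis. Springer (2001).
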